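\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Consistency of randomized integration\\ from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hofstadler and Rudolf showed that a linear, monotone and unbiased
integration method converges in mean for every integrable function once it
converges in probability on a dense subset of $L^1$. We prove their theorem
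by taking the expectation of one pointwise inequality. No auxiliary lemma
and no convergence theorem of integration theory is needed, and the argument
gives a non-asymptotic error bound with optimal constants. We also derive
their strong law for medians without interpolation of operators.
\end{abstract}

\textbf{Classification:} 65C05; 65D30.

\section{Introduction}

Randomized quadrature rules approximate
\[
  I(f)=\int_{[0,1]^d} f(x)\,{\rm d}x
\]
by random variables $S_nf$. It is often easy to see that $S_nf$ approaches
$I(f)$ when $f$ is smooth, piecewise constant or square integrable, and one
would like to conclude the same when $f$ is merely integrable.

We work in the setting of Hofstadler and Rudolf \cite{HR23}. A
\emph{randomized integration method} is a sequence $(S_n)_{n\in\N}$ of maps
from $L^1=L^1[0,1]^d$ to the real random variables on a probability space
$(\Omega,\mathcal F,\Prob)$. The method is called
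\begin{itemize}
  \item[1)] \emph{linear} if $S_n(\alpha f+\beta g)=\alpha S_nf+\beta S_ng$
  almost surely,
  \item[2)] \emph{monotone} if $|S_nf|\le S_n|f|$ almost surely,
  \item[3)] \emph{unbiased} if $\E[S_nf]=I(f)$,
\end{itemize}
each time for all $n\in\N$, $f,g\in L^1$ and $\alpha,\beta\in\R$.
Convergence \emph{in mean} stands for $\E|S_nf-I(f)|\to0$, and convergence
\emph{in probability} for $\Prob[|S_nf-I(f)|>\eps]\to0$ for every $\eps>0$.
The main theorem of \cite{HR23}, Theorem~\ref{thm:main} below, says that
under 1)--3) either kind of convergence on a dense set
$\mathcal D\subset L^1$ gives both kinds on all of $L^1$. The purpose of
this note is a simpler proof.

We compare it with earlier work. Extending convergence from a dense set is
classical for deterministic quadrature, see \cite[Theorem~3.1.2]{BP11}, and
for scrambled nets Owen and Rudolf \cite{OR21} obtained consistency on $L^p$
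with $p>1$. The only proof of Theorem~\ref{thm:main} known to us is that of
\cite{HR23}; the result is also part of the thesis \cite{Hof24}. That proof
has two stages. An $\eps$--$\delta$ argument with three events first extends
convergence in probability from $\mathcal D$ to $L^1$. For $f\ge0$ this is
then upgraded by quoting the Riesz--Scheff\'e theorem
\cite[Theorem~5.12]{Kal21}: integrable random variables with $Y_n\to Y$ in
probability and $\E|Y_n|\to\E|Y|$ satisfy $\E|Y_n-Y|\to0$. The quoted
theorem is usually derived from uniform integrability, or from Fatou's lemma
along subsequences.

The two stages arise because sign and convergence are known for different
functions. For $f\ge0$ we know that $S_nf\ge0$, but not that $S_nf$
converges. For a nearby $\phi\in\mathcal D$ we know convergence, but
$\mathcal D$ need not contain any function that is bounded below. Our
observation is that it is unnecessary to have both properties for the same
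function. We let $\phi$ define the exceptional event, and on that event we
use the sign of $f$. This bounds the mean error of $f$ directly, for each
fixed $n$, so that both the first stage and the quoted theorem drop out.
From \cite{HR23} we keep the approximation by $\mathcal D$ and the reduction
to $f\ge0$. The device of estimating only one side of a centered difference
is due to Scheff\'e \cite{Sch47}.

Section~\ref{sec:mean} begins with the theorem and its complete proof, which
are followed by some by-products. Section~\ref{sec:as} is independent of it
and treats the second result of \cite{HR23}, on almost sure convergence.

\section{Convergence in mean from the lower tail}\label{sec:mean}

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

\begin{thm}[{\cite[Theorem~2.1]{HR23}}]\label{thm:main}
Suppose that the randomized integration method $(S_n)_{n\in\N}$ satisfies
1)--3) and that $\mathcal D$ is a dense subset of $(L^1,\norm{\cdot}_1)$.
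Then each of the following assertions implies the other three.
\begin{enumerate}[(i)]
  \item $S_nf\to I(f)$ in mean for all $f\in L^1$.
  \item $S_n\phi\to I(\phi)$ in mean for all $\phi\in\mathcal D$.
  \item $S_n\phi\to I(\phi)$ in probability for all $\phi\in\mathcal D$.
  \item $S_nf\to I(f)$ in probability for all $f\in L^1$.
\end{enumerate}
\end{thm}

\begin{proof}
Restriction to $\mathcal D$ and Markov's inequality give
(i)$\Rightarrow$(ii)$\Rightarrow$(iii) and
(i)$\Rightarrow$(iv)$\Rightarrow$(iii). So assume (iii). By linearity and
$f=f^+-f^-$, it suffices to prove (i) for $f\ge0$.

Given $\eps>0$, write $f=\phi+h$ with $\phi\in\mathcal D$ and
$\norm{h}_1\le\eps$, and put $B_n=\{I(\phi)-S_n\phi>\eps\}$. By 2), $S_n$
maps non-negative functions to almost surely non-negative random variables.
Hence, almost surely,
\begin{equation}\label{eq:pointwise}
  \bigl(I(f)-S_nf\bigr)^+\le I(f)\,\ind_{B_n}+\eps+I(h^+)+S_n(h^-).
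\end{equation}
Indeed, all terms on the right are non-negative, on $B_n$ we use
$I(f)-S_nf\le I(f)$, and outside $B_n$ we use
\[
  I(f)-S_nf\le\eps+I(h)-S_nh\le\eps+I(h^+)+S_n(h^-).
\]
By 3), $Z=I(f)-S_nf$ has mean zero, so $\E|Z|=2\,\E[Z^+]$. Taking
expectations in \eqref{eq:pointwise} and using 3) for $h^-$ therefore yields
\begin{equation}\label{eq:bound}
  \E|S_nf-I(f)|\le 2I(f)\,\Prob[B_n]+2\eps+2\norm{f-\phi}_1 .
\end{equation}
By (iii) we have $\Prob[B_n]\to0$. Thus
$\limsup_{n\to\infty}\E|S_nf-I(f)|\le4\eps$ for every $\eps>0$, which
is (i).
\end{proof}

\begin{rem}
The proof uses less than was assumed. In place of (iii) it needs only the
one-sided condition $\Prob[S_n\phi<I(\phi)-\eps]\to0$ for all $\eps>0$ and
$\phi\in\mathcal D$, and the closure of $\mathcal D$ only has to contain the
non-negative integrable functions. The cube may be replaced by any measure
space, finite or not.
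\end{rem}

\begin{rem}
The derivation of \eqref{eq:bound} is valid for all $n\in\N$, $\eps>0$ and
$f,\phi\in L^1$ with $f\ge0$, and none of the three factors $2$ can be
lowered. To see this, let $S_nf=f(U)$ with $U$ uniform on the cube, and let
$f=\ind_A/a$ for a set $A$ of measure $a\in(0,1)$. The left-hand side of
\eqref{eq:bound} equals $2(1-a)$. For $(\phi,\eps)=(f,a)$, $(f,1)$ and
$(0,a)$, the triple $(I(f)\Prob[B_n],\,\eps,\,\norm{f-\phi}_1)$ equals
$(1-a,a,0)$, $(0,1,0)$ and $(0,a,1)$, respectively. Now let $a\to0$.
\end{rem}

\begin{rem}
Besides linearity, the proof rests on two facts, $S_nf\ge0$ and $\E[Z]=0$.
Neither can be traded for a uniform bound on the operator norms. Let $\xi_n$
take the values $\pm n$ with probability $1/(2n)$ each and vanish otherwise.
The method $S_nf=(1+\xi_n)I(f)$ satisfies 1) and 3), while
$S_nf=(1+|\xi_n|)I(f)$ satisfies 1) and 2). Both obey
$\E|S_nf|\le2\norm{f}_1$ and (iv), yet $\E|S_nf-I(f)|=|I(f)|$ for all $n$.
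\end{rem}

The criteria of \cite[Corollaries~2.4 and~2.5]{HR23} follow at once. The
variance criterion is the one applied there to Latin hypercube sampling and
to randomized Frolov points.

\begin{cor}
Let $(S_n)_{n\in\N}$ satisfy 1)--3). If, for some $p\ge1$, we have
$S_nf\to I(f)$ in probability or in mean for all $f\in L^p$, then (i) and
(iv) hold. In particular, they hold if $\Var[S_nf]\to0$ for all $f\in L^2$.
\end{cor}

\begin{proof}
Take $\mathcal D=L^p$. For the last claim take $p=2$ and use Chebyshev's
inequality.
\end{proof}

\begin{example}
Let $S_nf$ be the average of $f$ over $n$ random points, each uniform on the
cube, so that 1)--3) hold. Suppose that their star discrepancy
\[
  \sup_{a\in[0,1]^d}\bigl|S_n\ind_{[0,a)}-I(\ind_{[0,a)})\bigr|
\]
tends to zero in probability. Then (iii) holds on the linear span of the
functions $\ind_{[0,a)}$, which is dense in $L^1$, and (i) follows. This
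covers scrambled $(t,d)$-sequences and Cranley--Patterson rotations of point
sets with vanishing discrepancy, that is,
\cite[Examples~2.7 and~2.8]{HR23}.
\end{example}

\section{Almost sure convergence via truncation}\label{sec:as}

For odd $k$ let $S_{n,k}f$ denote the median of $k$ independent copies of
$S_nf$. For $k>2/(p-1)$ the next statement is
\cite[Proposition~3.4]{HR23}, which is proved there, following \cite{OR21},
with the Riesz--Thorin theorem. It is enough to truncate at height $n$, as
in the textbook proof of the weak law of large numbers
\cite[Section~2.2]{Dur19}. The final step is the usual median trick,
cf.~\cite{NP09}.

\begin{prop}
Let $(S_n)_{n\in\N}$ satisfy 1)--3), and suppose that
$\Var[S_ng]\le c\norm{g}_2^2/n$ for some $c<\infty$ and all $n\in\N$,
$g\in L^2$. If $1<p<2$ and $k$ is odd with $k+1>2/(p-1)$, then
$S_{n,k}f\to I(f)$ almost surely for every $f\in L^p$.
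\end{prop}

\begin{proof}
Fix $\eps>0$. Put $g_n=f\,\ind_{\{|f|\le n\}}$ and $h_n=f-g_n$, so that
\[
  \norm{g_n}_2^2\le n^{2-p}\norm{f}_p^p
  \qquad\text{and}\qquad
  \norm{h_n}_1\le n^{1-p}\norm{f}_p^p .
\]
By 2) and 3) we have $\E|S_nh_n-I(h_n)|\le2\norm{h_n}_1$. Chebyshev's
inequality for $g_n$ and Markov's inequality for $h_n$, both at level
$\eps/2$, give
\begin{align*}
  q_n:=\Prob\bigl[|S_nf-I(f)|>\eps\bigr]
  &\le\frac{4c\norm{g_n}_2^2}{n\eps^2}+\frac{4\norm{h_n}_1}{\eps}\\
  &\le\Bigl(\frac{4c}{\eps^2}+\frac4\eps\Bigr)\norm{f}_p^p\,n^{1-p}.
\end{align*}
If the median misses $I(f)$ by more than $\eps$, then so do at least
$m=(k+1)/2$ of the copies. By independence,
\[
  \Prob\bigl[|S_{n,k}f-I(f)|>\eps\bigr]\le\binom{k}{m}q_n^m .
\]
This is summable in $n$ because $m(p-1)>1$. The Borel--Cantelli lemma,
applied for $\eps=1/j$ with $j\in\N$, completes the proof.
\end{proof}

\end{document}
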